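# ON THE LEAST RESIDUAL OF EQUATIONS WITH NONDIFFERENTIABLE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorant theory for $F(x)+G(x)=0$ requires the increments of the nondifferentiable term $G$ to have a linear bound $B$. We determine how much of the theory survives when $B$ is only concave. Solutions may then fail to exist, but the least residual is bounded by an explicit integral. If $F$ is the identity and $B(t)=\varepsilon+kt$ with $0<k<1$, the integral equals $\frac{\varepsilon}{k}\log\frac1{1-k}$. We prove that this is the exact worst case over all Banach spaces, unless the initial residual is already smaller. For nonlinear $F$ and a majorant with a simple zero, our bound is exact to first order in $\varepsilon$. If $F$ is the identity, the bound is best possible within a factor $e$ for every concave $B$ with $B(0)=0$ and $B(t)<t$ for large $t$.

*A.M.S. classification codes:* 65J15, 47H10, 47H09.

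*Keywords and phrases:* Banach space, majorant method, nondifferentiable operator, minimal displacement, transport norm.

## 1. Introduction

Let $F$ and $G$ map the closed ball $U(x_0,R)$ of a real Banach space $X$ into a Banach space $Y$. Suppose that $F$ is continuous, that it is Fréchet differentiable inside the ball, and that $F'(x_0)$ is invertible. After multiplying both operators by $F'(x_0)^{-1}$, we may take $Y=X$ and $F'(x_0)=I$. We study the equation

$$F(x)+G(x)=0\tag{1}$$

under the conditions

$$\|F(x_0)+G(x_0)\|\le a,\qquad \|F'(x)-I\|\le A(\|x-x_0\|)\tag{2}$$

and

$$\|G(x)-G(y)\|\le B(\|x-y\|),\qquad x,y\in U(x_0,R).\tag{3}$$

Here $a>0$, the functions $A$ and $B$ are nonnegative and non-decreasing on $[0,\infty)$, and:

(a) $A$ is convex and continuously differentiable, with $A(0)=0$;

(b) $B$ is concave and continuous, and $B(0)>0$ is allowed.

The majorant of (1) is

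$$\chi(r)=a+\int_0^rA(t)\,dt+B(r)-r.\tag{4}$$

For Lipschitz $G$, equation (1) has been treated by Zincenko [14], Zabrejko and Nguen [13], Chen and Yamamoto [4] and others, with iterations such as

$$z_{n+1}=z_n-(F+G)(z_n),\qquad x_{n+1}=x_n-F'(x_n)^{-1}(F+G)(x_n).\tag{5}$$

Argyros [1] stated the hypotheses with general functions of two variables. Up to normalization, our $A(t)$ and $B(t)$ play the parts of his $A(0,t)$ and $B(R,t)$. His Theorem 1 gives a solution in $U(x_0,s)$ when $s$ is the only zero of $\chi$ in $[0,R]$ and $\chi(R)\le0$. Despite the general formulation, it assumes that $B$ is linear in $t$. We ask how far the result extends without this assumption.

One cannot expect a solution, because Lipschitz self-maps of noncompact convex sets need not have even approximate fixed points (Goebel [7], Lin and Sternfeld [10]). The quantity to estimate is therefore the least residual $\inf\|F(x)+G(x)\|$.

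When $F$ is the identity, this is the minimal displacement of $-G$. Goebel [7] found its exact worst value, $(1-1/L)D$, for $L$-Lipschitz self-maps of convex sets of diameter $D$, where $L\ge1$. Hölder maps were studied by Kirk [9] and Barroso [2]. For general $B$, the bounds known to us are the following. Successive approximation bounds the least residual by the largest root of $B(t)=t$, and examples of Goebel's type show that it can be as large as $\max_t(B(t)-t)$. For $B(t)=\varepsilon+kt$ with $0<k<1$, these leave open the whole range from $\varepsilon$ to $\varepsilon/(1-k)$.

We show that the answer in this case is

$$\varepsilon\Big(1+\frac k2+\frac{k^2}3+\cdots\Big)=\frac{\varepsilon}{k}\log\frac1{1-k}.$$

Theorem 1 gives an upper bound for every concave $B$, together with an iteration that approaches it. Theorem 2, the main result, shows that the bound cannot be improved for $B(t)=\varepsilon+kt$, even for continuous $G$. Theorem 3 shows that when $B(0)=0$ it cannot be improved by more than a factor $e$. These two theorems concern $F(x)=x$. The final Proposition restates them for equation (1) and also treats nonlinear $F$.

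## 2. Existence and Nonexistence Theorems

By a *modulus* we mean a continuous, concave, non-decreasing function $\beta:[0,\infty)\to[0,\infty)$ with $\beta(t)<t$ for large $t$. A map $T$ *has modulus* $\beta$ if $\|Tx-Ty\|\le\beta(\|x-y\|)$ throughout its domain. For $0\le\nu\le1$, put

$$\tau(\nu)=\max\{u\ge0:\ u\le\beta(\nu u)\},\qquad t^*=\tau(1),\qquad J(\beta)=\int_0^1\tau(\nu)\,d\nu.\tag{6}$$

By concavity the set in (6) is the interval $[0,\tau(\nu)]$. The function $\tau$ is non-decreasing, $\beta(t^*)=t^*$, and $J$ is monotone in $\beta$. Direct computation gives the following values.

| $\beta(t)$ | $J(\beta)$ |
|---|---|
| $\varepsilon+kt$, with $0<k<1$ | $\frac\varepsilon k\log\frac1{1-k}$ |
| $ht^p$, with $0<p<1$ | $(1-p)\,h^{1/(1-p)}$ |
| $\min\{Lt,D\}$, with $L\ge1$ | $(1-1/L)D$ |
| $\min\{\varepsilon+t,D\}$, with $0<\varepsilon<D$ | $\varepsilon\log(D/\varepsilon)+\varepsilon$ |

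The third line is Goebel's value.

**Theorem 1.** (a) *Let $C$ be a nonempty bounded convex subset of a normed space, and let $T:C\to C$ have modulus $\beta$. Given $y_0\in C$ and $1=\nu_0\ge\nu_1\ge\dots\ge\nu_N=0$, put*

$$y_1=Ty_0,\qquad y_{n+1}=y_n+\nu_n(Ty_n-Ty_{n-1}),\tag{7}$$

$$u_0=\operatorname{diam}C,\qquad u_{n+1}=\min\{u_n,\beta(\nu_nu_n)\}.$$

*Then the points $y_n$ belong to $C$, and*

$$\|y_N-Ty_N\|\le\sum_{n=0}^{N-1}(\nu_n-\nu_{n+1})u_{n+1}.\tag{8}$$

*Moreover, $\inf_{y\in C}\|y-Ty\|\le J(\beta)$.*

(b) *Assume (2) and (3). Suppose that $\chi(s)=0$ for some $s\le R$ and that $\sigma=1-A(s)>0$. Then*

$$\inf_{x\in U(x_0,s)}\|F(x)+G(x)\|\le J(\beta),\qquad\text{where }\ \beta(t)=B(\min\{t/\sigma,2s\}).\tag{9}$$

While $\nu_n$ is constant, (7) is an anchored iteration of Halpern's type [8]. Restarted iterations of that type were applied to mildly expansive maps by Diakonikolas [6].

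**Proof.** (a) Set $c_0=0$, $K_0=C$ and

$$C_n=c_n+\nu_nK_n,\qquad K_{n+1}=\operatorname{conv}T(C_n),\qquad c_{n+1}=c_n+(\nu_n-\nu_{n+1})Ty_n.$$

As long as these objects are defined, (7) gives

$$y_{n+1}=c_n+\nu_nTy_n=c_{n+1}+\nu_{n+1}Ty_n.$$

We claim that $y_n\in C_n\subset C$ and $K_{n+1}\subset K_n$. This is clear for $n=0$. If it holds for $n$, then $Ty_n\in K_{n+1}$, so $y_{n+1}\in C_{n+1}$. Since $K_{n+1}$ is convex,

$$C_{n+1}=c_n+(\nu_n-\nu_{n+1})Ty_n+\nu_{n+1}K_{n+1}\subset c_n+\nu_nK_{n+1}\subset C_n.$$

Hence $K_{n+2}\subset K_{n+1}$, which proves the claim.

It follows by induction that $\operatorname{diam}K_n\le u_n$. Since $\nu_N=0$,

$$y_N-Ty_N=\sum_{n=0}^{N-1}(\nu_n-\nu_{n+1})(Ty_n-Ty_N).$$

Both $Ty_n$ and $Ty_N$ lie in $K_{n+1}$, so (8) holds.

If $\nu_n$ is held at a value $\nu$, then $u_n$ decreases to a limit $u$ with $u\le\beta(\nu u)$, that is, $u\le\tau(\nu)$. Fix an integer $M\ge1$. For $j=M,\dots,1$ in turn, hold $\nu_n=j/M$ until $u_{n+1}\le\tau(j/M)+1/M$, and finish with the value $0$. The right side of (8) is then at most

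$$\frac1M\sum_{j=1}^M\tau(j/M)+\frac1M\le J(\beta)+\frac{t^*+1}{M}.$$

Letting $M\to\infty$ proves (a).

(b) Let $C=U(-G(x_0),B(s))$. For $y\in C$ and $x\in U(x_0,s)$, condition (2) gives

$$\|x-F(x)+y-x_0\|\le\int_0^sA(t)\,dt+a+B(s)=s.$$

Thus $x\mapsto x-F(x)+y$ is a contraction of $U(x_0,s)$, with constant $A(s)$. Its fixed point $H(y)$ satisfies $F(H(y))=y$, and $H$ is Lipschitz with constant $1/\sigma$. The map $T=-G\circ H$ sends $C$ into itself and has the modulus given in (9). At $x=H(y)$ we have $F(x)+G(x)=y-Ty$, so (a) applies. ∎

We next construct the spaces for the lower bounds. A *vector* will be a finitely supported real function on $\mathbb Z$, and its *mass* is the sum of its entries. We write $\delta_i$ for the unit vectors. Given a metric $d$, the transport norm of a vector $\xi$ of mass zero is

$$\|\xi\|=\min\Big\{\sum\pi_{ij}\,d(i,j):\ \pi_{ij}\ge0,\ \ \sum\pi_{ij}(\delta_i-\delta_j)=\xi\Big\},\tag{10}$$

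where the plans $\pi$ are finitely supported. We use two standard facts [12, Chapter 3]: (10) is a norm, and the minimum is attained by a *direct* plan, that is, one with marginals $\xi^+$ and $\xi^-$. In particular, $\|\delta_i-\delta_j\|=d(i,j)$, and $\|\xi\|$ depends only on the restriction of $d$ to the support of $\xi$. Also, for $v$ of mass one,

$$\|\delta_i-v\|\ge\operatorname{dist}(i,\operatorname{supp}v).\tag{11}$$

List all rational vectors of mass one, without repetition, as $(v_i)_{i\in\mathbb Z}$, in such a way that

$$v_i=\delta_{i-1}\ \text{ for }i\le0,\qquad \operatorname{supp}v_i\subset\{j:j<i\}\ \text{ for all }i.\tag{12}$$

To do so, fix any enumeration of these vectors, and for $i=1,2,\dots$ let $v_i$ be the first unused one that is supported below $i$. Every vector is eventually used.

Let $\beta$ be a modulus with $t^*>0$. We define a metric on $\mathbb Z$ that satisfies

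$$d(i,j)=\beta(\|v_i-v_j\|),\qquad i\ne j.\tag{13}$$

For distinct $i,j\le0$ put $d(i,j)=t^*$. This agrees with (13) because $\beta(t^*)=t^*$. Once $d$ is known on the integers below $n$, the right side of (13) is known for all $i,j\le n$, and it extends $d$. The extension is a metric because $\beta$ is non-decreasing, subadditive, and positive on $(0,\infty)$.

Take $\delta_0$ as the origin of the affine space of vectors of mass one, and complete this space in the norm (10). We obtain a separable Banach space $X_\beta$ in which the $v_i$ are dense. By (13), the map $v_i\mapsto\delta_i$ has modulus $\beta$.

Recursively defined transport metrics were used by Bravo and Cominetti [3], and by Contreras and Cominetti [5], to obtain tight bounds for averaging iterations of nonexpansive maps. Here the recursion runs through a dense subset of the whole space, so negative masses must be handled. The rotation argument in Step 3 below is the familiar necklace lower bound for unavoidable sets of words; see [11].

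**Theorem 2.** *Let $\varepsilon>0$, $0<k<1$ and $0<\theta<1$. There are a separable Banach space $X$ and a continuous map $T:X\to X$ such that, for all $x,y\in X$,*

$$\|Tx-Ty\|\le\varepsilon+k\|x-y\|\qquad\text{and}\qquad\|x-Tx\|\ge\theta\,\frac\varepsilon k\log\frac1{1-k}.$$

**Proof.** Take $\beta(t)=\varepsilon+kt$. Steps 1 to 3 show that in $X_\beta$

$$\|\delta_n-v_n\|\ge\varepsilon\sum_{m=1}^\infty\frac{k^{m-1}}m=J(\beta)\qquad\text{for every }n.\tag{14}$$

*Step 1: separating the negative masses.* Let $\mu$ be a probability vector and let $v$ have mass one. We claim that there are a probability vector $\tilde\mu$ supported in $\operatorname{supp}v$ and a coupling $\pi$ of $\mu$ and $\tilde\mu$ such that

$$\sum\pi_{ij}\,d(i,j)+\|\tilde\mu-v\|\le\|\mu-v\|.\tag{15}$$

By adding diagonal terms to an optimal direct plan for $\mu-v$, we obtain a plan $\gamma$ with marginals $\mu+v^-$ and $v^+$ and with cost $\|\mu-v\|$. On each nonzero row put

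$$\pi_{ij}=\gamma_{ij}\,\frac{\mu(i)}{\mu(i)+v^-(i)},$$

and let $\tilde\mu\le v^+$ be the second marginal of $\pi$. The plan $\gamma-\pi$ has marginals $v^-$ and $v^+-\tilde\mu$. Its cost is therefore at least $\|\tilde\mu-v\|$, and (15) follows.

*Step 2: labelling words.* Fix $n$. A *word* is a finite sequence of letters from $[0,1)$. Words of a given length carry Lebesgue measure. If $w$ is a nonempty word, let $w'$ be $w$ with its first letter deleted.

We shall assign an integer $Z(w)$ to every word, starting with $Z(\emptyset)=n$. Write $\mu(w)$ for the distribution of $Z(w\alpha)$, where $\alpha$ is a uniform random letter, and put

$$q(w)=\|\mu(w)-v_{Z(w)}\|,\qquad\Delta(w)=d(Z(w),Z(w')).$$

Apply Step 1 to $\delta_n$ and $v_n$, and let $\alpha\mapsto Z(\alpha)$ be a step function with distribution $\tilde\mu$. Then

$$\int_0^1\Delta(\alpha)\,d\alpha+q(\emptyset)\le\|\delta_n-v_n\|.\tag{16}$$

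Suppose that $Z$ is defined on words of length at most $m$, where $m\ge1$, and let $w$ have length $m$. The step function $\alpha\mapsto Z(w'\alpha)$ is already known. Apply Step 1 to its distribution $\mu(w')$ and to $v_{Z(w)}$. Subdivide its intervals of constancy to define $Z(w\alpha)$ so that the pair $(Z(w'\alpha),Z(w\alpha))$ has distribution $\pi$. Since $(w\alpha)'=w'\alpha$, inequality (15) gives

$$\int_0^1\Delta(w\alpha)\,d\alpha+q(w)\le\|\mu(w')-v_{Z(w)}\|\le q(w')+\|v_{Z(w')}-v_{Z(w)}\|.\tag{17}$$

We use half-open intervals throughout, and make the same choice for words that present the same data. On words of each length, $Z$ is then constant on the cells of a finite grid, so all these functions are measurable and bounded. Also $Z(w\alpha)\in\operatorname{supp}v_{Z(w)}$. By (12),

$$Z(w\alpha)<Z(w)\qquad\text{for every word }w\text{ and every letter }\alpha.\tag{18}$$

For a random word $w$ of length $m\ge1$, let

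$$p_m=\Pr\big(Z(w)\ne Z(w')\big),\qquad S_m=\mathbf E\,\Delta(w)+\mathbf E\,q(w').$$

The mean of the left side of (17) is $S_{m+1}$. By (13),

$$k\,\mathbf E\,\|v_{Z(w')}-v_{Z(w)}\|=\mathbf E\,\Delta(w)-\varepsilon p_m.$$

Multiply (17) by $k$, take means, and use $k\le1$. This gives $kS_{m+1}\le S_m-\varepsilon p_m$. Since every $S_m$ is nonnegative, (16) yields

$$\|\delta_n-v_n\|\ge S_1\ge\varepsilon\sum_{m=1}^\infty k^{m-1}p_m.\tag{19}$$

*Step 3: rotation.* For a word $w$ of length $m$, let $\rho w$ be the word obtained by moving its first letter to the end. By (18), $Z(\rho w)<Z(w')$. Hence $Z(w)=Z(w')$ implies $Z(\rho w)<Z(w)$.

Since $\rho^mw=w$, this cannot happen at all of $w,\rho w,\dots,\rho^{m-1}w$. So at least one of these $m$ words belongs to the event that defines $p_m$. As $\rho$ preserves measure, $p_m\ge1/m$. Together with (19), this proves (14).

*Step 4: a continuous map.* Let $0<\eta<\varepsilon/2$, and carry out the construction with $\varepsilon-2\eta$ in place of $\varepsilon$. The open balls of radius $\eta$ about the $v_i$ cover the space. Take a locally finite continuous partition of unity $(\psi_i)$ subordinate to them, and set

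$$Tx=\sum_i\psi_i(x)\,\delta_i.$$

This map is continuous, and

$$\|Tx-Ty\|\le\sum_{i,j}\psi_i(x)\psi_j(y)\,d(i,j)\le\varepsilon-2\eta+k(\|x-y\|+2\eta)\le\varepsilon+k\|x-y\|.$$

Given $x$, let $n$ be the least index with $\psi_n(x)>0$. An optimal direct plan for $Tx-v_n$ moves a total mass of one from the indices $i$ with $\psi_i(x)>0$ to indices $j<n$. For such $i$ and $j$,

$$d(n,j)\le d(i,j)+k\|v_i-v_n\|\le d(i,j)+2\eta.$$

Replacing each of these sources $i$ by $n$ produces a plan for $\delta_n-v_n$. Therefore

$$\|Tx-x\|\ge\|Tx-v_n\|-\eta\ge\|\delta_n-v_n\|-3\eta\ge\frac{\varepsilon-2\eta}k\log\frac1{1-k}-3\eta.$$

A sufficiently small $\eta$ gives the theorem. ∎

For a general modulus we combine bounds of Goebel's type at all scales.

**Theorem 3.** *Let $\beta$ be a modulus with $\beta(0)=0$. There are a separable Banach space $X$ and a map $T:X\to X$ with modulus $\beta$ such that, for all $x\in X$,*

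$$\|x-Tx\|\ge\max\Big\{\frac{J(\beta)}e,\ \max_{t\ge0}\,(\beta(t)-t)\Big\}.$$

**Proof.** We may assume that $t^*>0$. The map $v_i\mapsto\delta_i$ is now uniformly continuous, so it extends to a map $T$ of $X_\beta$ with modulus $\beta$. By density it suffices to estimate $\|\delta_n-v_n\|$.

*Step 1: one scale.* We show that

$$\|\delta_n-v_n\|\ge\beta(t)-t,\qquad0<t\le t^*.\tag{20}$$

First, for each $n$ we have $d(n,j)\ge t^*$ for all sufficiently negative $j$. This is clear for $n\le0$. For $n\ge1$, induction shows that $j-1$ is at distance at least $t^*$ from the finite set $\operatorname{supp}v_n$ when $j$ is sufficiently negative. Since $v_j=\delta_{j-1}$, the assertion follows from (11) and (13).

As $0<\beta(t)\le t^*$, there is a least $j\le n$ with $d(n,j)<\beta(t)$. By (13), $\|v_n-v_j\|<t$. By (11), (12) and the minimality of $j$, we have $\|\delta_n-v_j\|\ge\beta(t)$. This proves (20).

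*Step 2: auxiliary metrics.* For $0<u\le t^*$, let $\nu(u)\in(0,1]$ be the least $\nu$ with $u\le\beta(\nu u)$. This function is non-decreasing. Computing the area of the set $\{(\nu,u):u\le\beta(\nu u)\}$ in two ways gives

$$J(\beta)=\int_0^{t^*}(1-\nu(u))\,du.\tag{21}$$

Let $d_u$ and $\|\cdot\|_u$ be the metric and norm constructed from the same list $(v_i)$ and the modulus $t\mapsto\min\{1,t/\nu(u)\}$. By induction they are non-increasing in $u$, and hence measurable in $u$. Applying (20) to this modulus at $t=\nu(u)$ gives

$$\|\delta_n-v_n\|_u\ge1-\nu(u).\tag{22}$$

*Step 3: weights.* For $r\ge0$ let $g_r(u)=e^{r/u-1}$ if $u>r$, and $g_r(u)=0$ otherwise. Thus $0\le g_r\le1$. For $\varepsilon\ge0$ put

$$h(u)=g_r(u)-(1-\varepsilon/u)\,g_{r+\varepsilon}(u).$$

We claim that

$$h\ge0\qquad\text{and}\qquad\int_0^{t^*}h(u)\,du\le\varepsilon.\tag{23}$$

The first assertion follows from $(1-x)e^x\le1$. For the second we may assume $\varepsilon>0$. Fix $V>\max\{t^*,r+\varepsilon\}$ and define

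$$\Gamma(c)=\int_c^Vg_c(u)\,du,\qquad\Lambda(c)=\int_c^Vg_c(u)\,\frac{du}u=\int_1^{V/c}e^{1/z-1}\,\frac{dz}z.$$

On $(0,V)$ the function $\Lambda$ decreases and $\Gamma'=\Lambda-1$. Also $\Gamma$ is continuous at $0$. Hence

$$\int_0^Vh(u)\,du=\Gamma(r)-\Gamma(r+\varepsilon)+\varepsilon\Lambda(r+\varepsilon)=\int_r^{r+\varepsilon}\big(1-\Lambda(c)+\Lambda(r+\varepsilon)\big)\,dc\le\varepsilon,$$

which proves (23).

*Step 4: all scales.* We prove by induction on $\max\{i,j\}$ that

$$\int_0^{t^*}g_r(u)\,d_u(i,j)\,du\le d(i,j)\qquad\text{for every }r\ge0.\tag{24}$$

For distinct $i,j\le0$ the integrand is at most $1$ and the right side is $t^*$. Suppose that (24) holds for all indices below $n$. Applying it to a plan that is optimal for $d$, we get

$$\int_0^{t^*}g_r(u)\,\|\xi\|_u\,du\le\|\xi\|\tag{25}$$

for every $r\ge0$ and every $\xi$ of mass zero supported below $n$.

Let $i,j\le n$ be distinct, and put $\xi=v_i-v_j$. Choose a supporting line $\varepsilon+kt$ of $\beta$ at $t=\|\xi\|>0$. Then $\varepsilon,k\ge0$ and $d(i,j)=\varepsilon+k\|\xi\|$. From

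$$u\le\beta(\nu(u)u)\le\varepsilon+k\nu(u)u$$

we obtain

$$(1-\varepsilon/u)\,d_u(i,j)\le k\nu(u)\,d_u(i,j)\le k\|\xi\|_u.$$

Using $d_u\le1$, (23) and (25), we conclude that

$$\int_0^{t^*}g_r(u)\,d_u(i,j)\,du\le\int_0^{t^*}h(u)\,du+k\int_0^{t^*}g_{r+\varepsilon}(u)\,\|\xi\|_u\,du\le\varepsilon+k\|\xi\|=d(i,j).$$

This proves (24), and hence (25) for every $\xi$ of mass zero.

Finally, take $r=0$ and $\xi=\delta_n-v_n$ in (25). Since $g_0=1/e$, relations (21) and (22) give $\|\delta_n-v_n\|\ge J(\beta)/e$. ∎

We return to equation (1). Suppose that $\chi$ has a zero, and let $s$ be the smallest one. Define

$$W(a,A,B)=\sup\ \inf_{x\in U(x_0,s)}\|F(x)+G(x)\|,$$

where the supremum runs over all Banach spaces and all $F,G,x_0$ satisfying (2) and (3) on $U(x_0,s)$. This is the smallest residual bound that any theorem with these hypotheses can assert.

**Proposition.** (a) *If $B(t)=\varepsilon+kt$ with $\varepsilon>0$ and $0<k<1$, then*

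$$W(a,0,B)=\min\Big\{a,\ \frac\varepsilon k\log\frac1{1-k}\Big\}.$$

(b) *If $B$ is a modulus with $B(0)=0$, then*

$$\min\{a,J(B)/e\}\le W(a,0,B)\le\min\{a,J(B)\}.$$

(c) *Fix $a$, $A$ and $k>0$. Suppose that $\chi_0(r)=a+\int_0^rA(t)\,dt+kr-r$ has a smallest zero $s_0$ and that this zero is simple, so that $\sigma_0=1-A(s_0)>k$. Then*

$$\lim_{\varepsilon\to0+}\frac{W(a,A,\varepsilon+kt)}\varepsilon=\frac{\sigma_0}k\log\frac{\sigma_0}{\sigma_0-k}.\tag{26}$$

*All three statements remain true if $G$ is required to be continuous.*

**Proof.** (a), (b) The upper bounds follow from (2) and Theorem 1(b).

For the lower bounds, take $T$ from Theorem 2 or Theorem 3, and let $m=\inf\|x-Tx\|$. For $0<\lambda\le1$, the map $T_\lambda x=\lambda T(x/\lambda)$ has modulus $B$ by concavity, and its minimal displacement is $\lambda m$. If $\lambda m<a$, choose $x_0$ with $\|x_0-T_\lambda x_0\|\le a$, and take $F(x)=x$ and $G=-T_\lambda$. This shows that $W\ge\min\{a,m\}$. In case (a), let $\theta\to1$.

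(c) Denote the right side of (26) by $Q$. For small $\varepsilon$ we have $s=s_0+O(\varepsilon)$, so $\sigma=1-A(s)$ tends to $\sigma_0$. The modulus in (9) is at most $\varepsilon+kt/\sigma$. Theorem 1(b) therefore gives $\limsup W/\varepsilon\le Q$.

Fix $\theta<1$. Theorem 2 provides a Banach space $E$ and a continuous map $T:E\to E$ with modulus $1+kt/\sigma_0$ and with $\|z-Tz\|\ge\theta Q$ for all $z$. Put $c=\|T(0)\|$. Extend $A$ to an odd function, and extend $\chi_0$ by its formula. On $X=\mathbb R\times E$, with norm $|r|+\|z\|$ and with $x_0=0$, define

$$F(r,z)=\Big(r-a+c\varepsilon-\int_0^rA(t)\,dt,\ \ (1-A(r))z\Big),\qquad G(r,z)=-\big(kr,\ \varepsilon T(\sigma_0z/\varepsilon)\big).$$

For small $\varepsilon$ the residual at $0$ equals $a$. Condition (3) holds with $B(t)=\varepsilon+kt$. By convexity of $A$ on $[0,\infty)$,

$$\|F'(r,z)-I\|\le A(|r|)+A'(|r|)\|z\|\le A(|r|+\|z\|),$$

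so (2) holds as well.

Suppose that the residual at $(r,z)\in U(0,s)$ is at most $Q\varepsilon$. Its first component is $c\varepsilon-\chi_0(r)$. On $[-s,s]$ we have $\chi_0'\le k-\sigma$, which is negative and bounded away from zero. Hence $r=s_0+O(\varepsilon)$.

The second component has norm at least $(\sigma-k)\|z\|-(c+1)\varepsilon$, so $\|z\|=O(\varepsilon)$. Consequently its norm is at least

$$\|\sigma_0z-\varepsilon T(\sigma_0z/\varepsilon)\|-|A(r)-A(s_0)|\,\|z\|\ge\theta Q\varepsilon-O(\varepsilon^2).$$

The implied constants do not depend on $(r,z)$. Thus $\liminf W/\varepsilon\ge\theta Q$, and letting $\theta\to1$ proves (26). ∎

**Remarks.** 1. The iterations (5) need not approach the bound of Theorem 1. For a modulus $B$ with $t^*>0$, take

$$X=\mathbb R,\qquad F(x)=x,\qquad G(x)=\tfrac12\operatorname{sign}(x)\,B(2|x|).$$

Concavity gives (3). Started at $t^*/2$, both iterations alternate between $\pm t^*/2$, with residual $t^*$ at every step. For $B(t)=\varepsilon+kt$ they therefore stall at $\varepsilon/(1-k)$, whereas the bound for (7) grows only logarithmically as $k\to1$.

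2. Let $0<\varepsilon<D$, and consider self-maps of convex sets of diameter at most $D$ that satisfy $\|Tx-Ty\|\le\|x-y\|+\varepsilon$. Over all Banach spaces, their worst minimal displacement lies between $\varepsilon\log(D/\varepsilon)$ and $\varepsilon\log(D/\varepsilon)+\varepsilon$.

The upper bound is Theorem 1(a). For the lower bound, use Theorem 2 with $k<1-\varepsilon/D$. A large ball is invariant under $T$, and repeating the operation $C\mapsto\overline{\operatorname{conv}}\,T(C)$ gives an invariant convex set of diameter less than $D$. Now let $k\to1-\varepsilon/D$ and $\theta\to1$.

3. The logarithm also occurs for Lipschitz $G$. Theorem 3 applies to the modulus $\min\{Lt,\varepsilon+kt\}$, whose integral (6) tends to $\frac\varepsilon k\log\frac1{1-k}$ as $L\to\infty$.

4. We do not claim that the factor $e$ is optimal. For the Hölder modulus $ht^p$, Theorems 1 and 3 place the worst minimal displacement between $p^{p/(1-p)}(1-p)h^{1/(1-p)}$ and $(1-p)h^{1/(1-p)}$. We have not determined its exact value.
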